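# Random networks, weight decay, and the limits of low-rank bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary points of the $L2$-regularized logistic loss have balanced layers and bounded stable rank, whatever the training data. We ask the converse question: which networks are stationary points for *some* data? We answer it for ReLU networks of fixed depth $K$ and large width $m$ with independent random weights. After a rescaling that does not change its classifier, such a network is an exact stationary point for some training set in the unit ball if and only if the weight decay is at most of order $m^{-1+1/K}$. The training set can have size $m\,\mathrm{polylog}(m)$, with every example classified correctly and at constant distance from the decision boundary.

With polynomially many examples, the random network becomes a local minimum with positive definite Hessian. For random signs this holds up to the same threshold. Every nearby balanced network is also such a minimum, so locally balance is the only equation that weight decay imposes on the weights.

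## 1 Introduction

The weights of a trained network are expected to look different from those of an untrained one, and low rank is among the best studied differences. It has been established for deep linear classifiers (Ji and Telgarsky, 2019) and for minimum-norm ReLU networks of large depth (Timor et al., 2023; Jacot, 2023).

Kuzborskij and Abbasi Yadkori (2025) showed that some of this structure needs neither optimality nor assumptions on the data. At any nonzero stationary point of the logistic loss with weight decay $\lambda$, the layers of a linear network have rank one. The layers of a ReLU network have equal Frobenius norms, and the harmonic mean of their stable ranks is at most $\lambda^{-1/2}$ times a power of the training loss.

Because these laws hold for all data, they can be read as a test: weights that violate them are not the result of converged training. It is natural to ask whether the test is complete. Stationarity imposes one equation per weight, while the known laws constrain only a few norms. One might therefore expect further laws, such as outlying singular values or correlations between adjacent layers. In this paper we examine the networks that have no such structure: *can a network with independent random weights be a solution of training with weight decay, and for which $\lambda$?* Other related work is discussed in Appendix A.

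### 1.1 Our contributions

**A sharp threshold.** The argument of Kuzborskij and Abbasi Yadkori also bounds the product of the stable ranks by $\lambda^{-K/2}$ (Lemma 1). This excludes a random network when $\lambda\gg m^{-1+1/K}$. We show that there is no other obstruction. Up to rescaling,

$$\text{a random network is stationary for some training set}\iff \lambda\lesssim m^{-1+1/K}.$$

The training set is classified correctly, and its size is optimal up to logarithms (Theorem 1). In particular, the network is heavily overparameterized.

**Local minima.** Second-order conditions do not exclude random networks either. Almost every assignment of signs to the weights gives a nondegenerate local minimum for some data, throughout the range $\lambda\lesssim m^{-1+1/K}$. For other weight distributions, including the Gaussian, we prove this for $\lambda\lesssim 1/m$ (Theorem 2). Hence the product bound is sharp at every fixed depth, even among local minima.

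**No further equations.** The networks that are nondegenerate local minima for some data contain a nonempty open subset of the balanced networks (Corollary 1). Random networks are also KKT points of margin maximization (Corollary 2).

The proof combines two observations. First, the squared weights of a balanced network form a flow, and decomposing this flow into paths solves the stationarity equations for a linear network with freely chosen gates. Second, activation regions of a random network are wide in every direction, so pairs of real examples can simulate freely chosen gates.

## 2 Definitions and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\odot$ for the entrywise product. The stable rank is $\mathrm{sr}(W)=\|W\|_F/\|W\|_2$. Let $\ell(z)=\ln(1+e^{-z})$ and $\chi(z)=-z\ell'(z)=z/(1+e^z)$. Then $\chi(z)\le\min(1,|z|/2)$. On $[2,\infty)$, $\chi$ decreases to zero, $\ell\le\chi$, and $\ell''\ge|\ell'|/2$.

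**Neural networks.** Fix $K\ge2$. The parameter $\theta$ consists of $W_1,\dots,W_{K-1}\in\mathbb R^{m\times m}$ and $W_K\in\mathbb R^{1\times m}$. A training set consists of examples $(x_i,y_i)_{i\le n}$ with $\|x_i\|\le1$ and $y_i=\pm1$. We set

$$f_\theta(x)=W_K\big(W_{K-1}\cdots(W_1x)_+\cdots\big)_+,\qquad L_\lambda(\theta)=\frac1n\sum_{i=1}^n\ell(y_if_\theta(x_i))+\frac\lambda2\|\theta\|^2,\quad\lambda>0 .$$

Stationarity is meant in the sense of Clarke. By Lemma 2 of Kuzborskij and Abbasi Yadkori (2025), every stationary point satisfies

$$\lambda\|W_k\|_F^2=\frac1n\sum_i\chi(y_if_\theta(x_i))\qquad(k=1,\dots,K).\tag{1}$$

We say that a training set *realizes* $\theta$ at $\lambda$ if

- no hidden pre-activation vanishes on it, so that $L_\lambda$ is smooth near $\theta$;
- $\nabla L_\lambda(\theta)=0$;
- all examples are classified correctly and $L_\lambda(\theta)<0.01$.

It realizes $\theta$ *stably* if, in addition, $\nabla^2L_\lambda(\theta)\succ0$.

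**Balance.** A *rescaling* multiplies the incoming weights of each hidden neuron by a positive number and divides its outgoing weights by the same number. This does not change $f_\theta$. A network is *balanced* if, at each hidden neuron $j$, the incoming and outgoing weights have the same squared norm $\nu_j$. All layers then have a common Frobenius norm $\rho$. Differentiating along rescalings shows that stationary points are balanced.

Let $\mathcal H$ be the orthogonal complement of the tangent directions of rescalings at $\theta$. Thus $\theta$ is balanced exactly when $\theta\in\mathcal H$.

**Gates.** For $d=(d_1,\dots,d_{K-1})$ with $d_k\in\mathbb R^m$, put

$$J_1(d)=W_1,\qquad J_{k+1}(d)=W_{k+1}\,\mathrm{diag}(d_k)\,J_k(d),\qquad g_\theta(d)=J_K(d)^\top\in\mathbb R^m .$$

The vector $g_\theta(d)$ is linear in each $d_k$ and each $W_k$, and is invariant under rescaling. A *pattern* is a $d$ with entries in $\{0,1\}$. Its *region* $\mathcal C(d)$ is the set of $x$ with $(2d_k-1)\odot J_k(d)x>0$ for all $k<K$. For $x\in\mathcal C(d)$ and $\theta'$ near $\theta$, we have $f_{\theta'}(x)=\langle g_{\theta'}(d),x\rangle$.

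**Random networks.** Let $X$ be symmetric and sub-Gaussian, with $\mathbb EX^2=1$ and $\mathbb P(X=0)=0$. A *random network* has independent weights, distributed as $X/\sqrt m$ in $W_1,\dots,W_{K-1}$ and uniformly on $\{\pm1\}$ in $W_K$. It is a *sign network* if $X=\pm1$.

Constants $c,C>0$ depend only on $K$ and the law of $X$, and may change between occurrences. "W.h.p." means with probability $1-o(1)$ as $m\to\infty$. We freely use Bernstein's inequality and the fact that $\max_{k<K}\|W_k\|_2\le C$ with probability $1-e^{-cm}$ (Vershynin, 2018).

## 3 Balanced networks and activation regions

This section gives the obstruction and the ingredients of the construction. Proofs are in Appendix B.

**Lemma 1 (Product bound).** *Every nonzero stationary point satisfies $\prod_{k}\mathrm{sr}(W_k)\le\frac12\lambda^{-K/2}$.*

This is essentially the proof of Lemma 3 of Kuzborskij and Abbasi Yadkori (2025) without its AM–GM step. We need the product because the harmonic mean never exceeds $K$: the output layer has stable rank one.

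**Lemma 2 (Balancing).** *W.h.p. a random network has a unique balanced rescaling $\theta$. All rescaling factors and all $\nu_j$ are $1+o(1)$, uniformly in $j$. In particular $\rho^2=(1+o(1))m$.*

A sign network is already balanced.

**Paths.** Let $\theta$ be any balanced network with no zero weight. A path $p=(j_0,\dots,j_{K-1})$ chooses an input coordinate and one neuron in each hidden layer, and ends at the output. Let $\pi_p(\theta)$ be the product of its $K$ weights, and let $\nu_p$ be the product of $\nu_j$ over its hidden neurons. Define

$$\mu(p)=\frac{\pi_p(\theta)^2}{\rho^2\nu_p},\qquad P(\theta')=\sum_p\frac{\pi_p(\theta)}{\nu_p}\,\pi_p(\theta').$$

For a direction $V$ in parameter space, let $u_k(p)=V_e/\theta_e$, where $e$ is the $k$-th edge of $p$, and let $U=u_1+\dots+u_K$.

**Lemma 3 (Flow identity).** *The measure $\mu$ is a probability measure, $\nabla P(\theta)=\theta$, and*

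$$\langle\theta,V\rangle=\rho^2\,\mathbb E_\mu U,\qquad \nabla^2P(\theta)[V,V]=\rho^2\,\mathbb E_\mu U^2-\|V\|^2 .$$

*If $V\in\mathcal H$, then $\|V\|^2\le\rho^2\,\mathbb E_\mu U^2\le K\|V\|^2$.*

So $\theta$ is a stationary point of $\frac12\|\theta'\|^2-P(\theta')$. We will build a training loss that imitates $-P$.

**Probes.** Split each hidden layer into $b$ fixed blocks whose sizes differ by at most one. A *probe* is a tuple $\tau=(\tau_1,\dots,\tau_{K-1})$ in which each $\tau_k\in\{0,\pm1\}^m$ has one block as its support. A *random probe* has independent uniform blocks and signs. Given a base pattern $d^0$, let $d(\tau)$ be the pattern equal to $(1+\tau)/2$ on the support of $\tau$ and to $d^0$ elsewhere.

For $\sigma\in\{\pm1\}^{K-1}$, write $\sigma\tau=(\sigma_k\tau_k)_k$ and $\mathrm{sgn}(\sigma)=\prod_k\sigma_k$. Multilinearity gives, for every $\theta'$,

$$g_{\theta'}(\tau)=\sum_\sigma\mathrm{sgn}(\sigma)\,g_{\theta'}(d(\sigma\tau)).\tag{2}$$

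**Lemma 4 (Wide regions).** *There is a constant $b$ such that, w.h.p., a random network has a pattern $d^0$ with the following properties.*

*(a) For every probe $\tau$ and every $v\ne0$, there is $x$ with*

$$\|x\|\le C\|v\|,\qquad\langle g_\theta(d(\tau)),x\rangle=0,\qquad x\pm v\in\mathcal C(d(\tau)).$$

*(b) A random probe satisfies $\langle g_\theta(d(\tau)),g_\theta(\tau)\rangle\ge cm$ with probability at least $1-m^{-10}$.*

Part (a) says that a constant fraction of the gates can be prescribed in all layers at once. Within the unit ball, each resulting region contains a segment of constant length in every direction, centred on the decision boundary.

## 4 Random networks as solutions

Throughout this section $\theta$ is the balanced rescaling of a random network. Proofs are in Appendix C.

As a warm-up, take $x$ and $v$ as in Lemma 4(a), and consider the examples $(x+v,+1)$ and $(x-v,-1)$. They have the same margin, so $x$ cancels from the sum of their loss gradients. What remains is a negative multiple of $\nabla_\theta\langle g_\theta(d(\tau)),v\rangle$. The pair therefore acts as a single input $v$ to a linear network whose gates were chosen separately from $v$.

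Now let $v(\tau)=b^{K-1}g_\theta(\tau/\nu)$, with entrywise division. For a random probe the layers are independent and $\mathbb E\,\tau_k\tau_k^\top=I/b$. Expanding in paths gives

$$\mathbb E_\tau\langle g_{\theta'}(\tau),v(\tau)\rangle=P(\theta').\tag{3}$$

By (2) and Lemma 3, the average negative gradient of suitable pairs points exactly along $\theta$. It remains to sample a few pairs, remove the sampling error, and fit the inputs into the unit ball.

**Theorem 1 (Threshold).** *W.h.p. the following hold for all $\lambda>0$.*

*(a) If $\lambda>Cm^{-1+1/K}$, then no positive multiple of $\theta$ is stationary for any training set.*

*(b) If $\lambda\le cm^{-1+1/K}$, then a positive multiple of $\theta$ is realized at $\lambda$ by at most $Cm\ln^{K+1}m$ examples. Every input is at distance at least $c$ from $\{x:f_\theta(x)=0\}$.*

A layer realized by $n$ examples is a sum of $n$ rank-one matrices, and $\operatorname{rank}W_1\ge\mathrm{sr}(W_1)^2\ge cm$. So the sample size is optimal up to the logarithmic factor.

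**Theorem 2 (Local minima).** *W.h.p., for every $\lambda\le c/m$, a positive multiple $\gamma\theta$ is stably realized at $\lambda$ by at most $Cm^7$ examples. For sign networks this holds for every $\lambda\le cm^{-1+1/K}$.*

Gradient descent with a small step size, started near $\gamma\theta$, converges to it at a linear rate. Given a small $\lambda$, choosing $m\asymp\lambda^{-K/(K-1)}$ produces such a minimum with $\prod_k\mathrm{sr}(W_k)\ge c\lambda^{-K/2}$, which matches Lemma 1.

**Corollary 1.** *In the setting of Theorem 2, every balanced network sufficiently close to $\gamma\theta$ is stably realized at the same $\lambda$ by some training set.*

Thus any identity satisfied by all stationary points holds for all balanced networks near $\gamma\theta$. This contrasts with linear networks, where stationarity also forces rank one.

**Corollary 2.** *W.h.p. a positive multiple of $\theta$ is a KKT point of $\min\{\|\theta'\|^2: y_if_{\theta'}(x_i)\ge1\ \forall i\}$ for a training set of at most $Cm\ln^{K+1}m$ examples.*

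These KKT conditions describe the limits of gradient flow without regularization (Lyu and Li, 2020), and they underlie data reconstruction attacks (Haim et al., 2022). Corollary 2 shows that they can be solved exactly for weights that have never seen data.

**Remark.** The training sets are constructed from the network. We do not claim that the minima are global, or that they are reached from an independent initialization. For weight distributions other than signs, we prove stationarity but not local minimality in the range $1/m\ll\lambda\lesssim m^{-1+1/K}$.

## 5 Conclusions

For a balanced random ReLU network, the stable-rank inequality determines, up to a constant, the values of $\lambda$ at which the network can be stationary. Below that threshold, stationarity is compatible with weights that are independent coin flips, and so are local minimality and small loss. An explanation of stronger low-rank structure must therefore use something more, such as the data distribution, global optimality, or the training dynamics.

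## References

- A. Barron and J. Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
- V. de la Peña and E. Giné (1999). *Decoupling*. Springer.
- O. El Harzli, Y. Nam, I. Kuzborskij, B. Cuenca Grau and A. Louis (2026). Sufficient conditions for stability of minimum-norm interpolating deep ReLU networks. arXiv:2602.13910.
- T. Galanti, Z. Siegel, A. Gupte and T. Poggio (2022). SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani (2022). Reconstructing training data from trained neural networks. NeurIPS.
- B. Hanin and M. Nica (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*
- A. Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR.
- Z. Ji and M. Telgarsky (2019). Gradient descent aligns the layers of deep linear networks. ICLR.
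- I. Kuzborskij and Y. Abbasi Yadkori (2025). Low-rank bias, weight decay, and model merging in neural networks. arXiv:2502.17340.
- J. Liu and X. Zhu (2016). The teaching dimension of linear learners. *JMLR*.
- K. Lyu and J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- A. Mishkin, A. Sahiner and M. Pilanci (2022). Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. ICML.
- Y. Refael, G. Smorodinsky, O. Lindenbaum and I. Safran (2025). No prior, no leakage: revisiting reconstruction attacks in trained neural networks. arXiv:2509.21296.
- M. Rudelson and R. Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*
- P. Stock, B. Graham, R. Gribonval and H. Jégou (2019). Equi-normalization of neural networks. ICLR.
- P. Stock and R. Gribonval (2021). An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370.
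- E. Tansley and C. Cartis (2026). The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
- N. Timor, G. Vardi and O. Shamir (2023). Implicit regularization towards rank minimization in ReLU networks. ALT.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Additional related work

**Low-rank bias.** Timor et al. (2023) also give two-layer examples in which gradient flow finds rank two although rank one suffices. Galanti et al. (2022) derive low rank from small batches, and El Harzli et al. (2026) use a layer of low stable rank to obtain algorithmic stability. These works do not ask whether prescribed weights are attainable.

**From weights to data.** For linear predictors, Liu and Zhu (2016) construct training sets that make a given vector the minimizer of the regularized logistic loss. For two-layer networks, Refael et al. (2025) produce new KKT training sets from an existing one by splitting and merging examples within a region. Tansley and Cartis (2026) give conditions under which the data sets sharing a stationary point form a manifold. Both of these start from a network that is already stationary for some data. We know of no earlier existence result for random networks.

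**Techniques.** Path expansions are standard (see Stock and Gribonval, 2021), and Barron and Klusowski (2018) use a Markov measure on paths built from absolute weights. Balancing by norm minimization appears in Stock et al. (2019). Mishkin et al. (2022) relate gated and ReLU two-layer networks by writing a weight vector as a difference of two elements of a cone; Lemma 4(a) is a counterpart in input space. Its proof uses a sign symmetry as in Hanin and Nica (2020), and the distinction between sparse and spread vectors as in Rudelson and Vershynin (2008).

## B Proofs from Section 3

### B.1 Proof of Lemma 1

By (1), $\lambda\rho^2\le1$ and $\lambda\rho^2\le\frac12\max_i|f_\theta(x_i)|\le\frac12\prod_k\|W_k\|_2$. Hence

$$\prod_k\mathrm{sr}(W_k)=\frac{\rho^K}{\prod_k\|W_k\|_2}\le\frac{\rho^{K-2}}{2\lambda}\le\frac12\lambda^{-K/2}.\qquad\square$$

### B.2 Proof of Lemma 2

Let $\tilde\theta$ be the random network and $\epsilon=m^{-1/3}$. W.h.p. all squared incoming and outgoing norms of hidden neurons lie in $(e^{-\epsilon},e^\epsilon)$. After rescaling each neuron $j$ by $e^{r_j/2}$, the squared parameter norm is

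$$\Phi(r)=\sum_{\text{edges }i\to j}\tilde\theta_{i\to j}^2\,e^{r_j-r_i},$$

where $r=0$ on the inputs and the output. This function is strictly convex, and its critical points are the balanced rescalings.

Minimize $\Phi$ over the box in which $|r_j|\le B_k=\epsilon k(K-k)$ for $j$ in layer $k$. If $r_j=B_k$, then

$$\partial_j\Phi>e^{-\epsilon+B_k-B_{k-1}}-e^{\epsilon+B_{k+1}-B_k}=0 .$$

Similarly, $\partial_j\Phi<0$ if $r_j=-B_k$. So the minimizer is interior, and it is the unique critical point. $\square$

### B.3 Proof of Lemma 3

Sum $\mu$ over the paths through a fixed edge $e$, eliminating neurons from both ends towards $e$. By balance, each summation cancels one factor $\nu_j$. This gives $\mu(e\in p)=\theta_e^2/\rho^2$. Hence $\mu$ has total mass one, and

$$\rho^2\,\mathbb E U=\langle\theta,V\rangle,\qquad\rho^2\sum_k\mathbb Eu_k^2=\|V\|^2 .$$

The derivatives of $P$ now follow from $P(\theta+tV)=\rho^2\,\mathbb E\prod_k(1+tu_k)$. The upper bound on $\mathbb EU^2$ is Cauchy–Schwarz.

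Because $\mu$ is a product of factors involving consecutive layers, $(j_0,\dots,j_{K-1})$ is a Markov chain. The quantity $\nu_j\,\mathbb E[u_k\mid j_k=j]$ is the inner product of $V$ and $\theta$ over the edges entering $j$. Likewise, $\nu_j\,\mathbb E[u_{k+1}\mid j_k=j]$ is their inner product over the edges leaving $j$. For $V\in\mathcal H$ these are equal, so we may write $\alpha_k=\mathbb E[u_k\mid j_k]=\mathbb E[u_{k+1}\mid j_k]$.

The Markov property gives $\mathbb Eu_ku_l=\mathbb E\alpha_k\alpha_{l-1}$ for $k<l$. Therefore

$$\mathbb EU^2-\sum_k\mathbb Eu_k^2=2\sum_{k\le l<K}\mathbb E\alpha_k\alpha_l=\mathbb E\Big(\sum_k\alpha_k\Big)^2+\sum_k\mathbb E\alpha_k^2\ge0.\qquad\square$$

### B.4 Proof of Lemma 4

Rescaling changes neither $g_\theta$ nor the regions, so we work with the independent weights. Let $J(d)$ be the matrix that stacks $J_1(d),\dots,J_{K-1}(d)$ and $J_K(d)/\sqrt m$. Its rows are indexed by the hidden neurons and the output. W.h.p. $\|J(d)\|_2\le C$ for all patterns $d$.

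Let $x^0=m^{-1/2}(1,\dots,1)$ and let $d^0$ be its activation pattern. Zero pre-activations are resolved by independent fair signs, one per neuron. Put $z=J(d^0)x^0$, so that $(2d^0_j-1)z_j\ge0$ for all hidden $j$.

**Step 1: decoupling.** To *flip* a hidden neuron is to negate its incoming weights, its outgoing weights and its fair sign. Flips preserve the joint law. For every fixed $d$, a flip negates the corresponding row of $J(d)$ and leaves the other rows unchanged.

By induction over layers, $d^0=d$ holds exactly when the signs of the hidden coordinates of $J(d)x^0$ are $2d-1$. This happens at exactly one of the $2^{(K-1)m}$ points of each orbit. So for any flip-invariant events $B_d$,

$$\mathbb P(B_{d^0})=2^{-(K-1)m}\sum_d\mathbb P(B_d).$$

The conclusions of Steps 2, 3 and 6 are flip-invariant. In those steps we may therefore treat $d^0$ as uniform and independent of the weights. We condition on it, assuming that each layer has $(\frac12+o(1))m$ ones.

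**Step 2: sparse vectors.** There are constants $\delta,c_1>0$ such that, w.h.p.,

$$\|J(d)^\top\zeta\|\ge c_1\|\zeta\|\tag{4}$$

for every pattern $d$ that differs from $d^0$ in at most $\delta m$ places and every $\zeta$ with at most $4\delta m$ nonzero entries.

To see this, first fix $d$ and $\zeta=(\zeta_1,\dots,\zeta_K)$, with $\delta\le1/48$. Set $q_K=\zeta_K/\sqrt m$ and $q_k=\zeta_k+d_k\odot W_{k+1}^\top q_{k+1}$ for $1\le k<K$. Then $J(d)^\top\zeta=W_1^\top q_1=:q_0$.

Each hidden layer has at least $m/4$ coordinates with $d_j=1$ and $\zeta_j=0$. Hence $\|q_{K-1}\|\ge|\zeta_K|/2$. For $1\le k<K$, the vector $q_k$ is independent of $W_k$. Bernstein's inequality on those coordinates (on all coordinates if $k=1$) gives $\|q_{k-1}\|\ge\|q_k\|/3$ with probability $1-e^{-cm}$. Also $\|\zeta_k\|\le\|q_k\|+\|W_{k+1}\|_2\|q_{k+1}\|$, and $\|W_K\|_2|q_K|=|\zeta_K|$. On the event that the spectral norms are bounded, these inequalities give $\|q_0\|\ge2c_1\|\zeta\|$.

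The constants $c,c_1$ do not depend on $\delta$. Take a union bound over the patterns, the supports, and a $(c_1/C)$-net of the unit sphere of each support. There are at most $\exp(C\delta\ln(1/\delta)m)$ choices, so (4) follows for small $\delta$.

**Step 3: the base point.** Let $h_0=x^0$ and $h_k=d^0_k\odot z_k$, so that $z_k=W_kh_{k-1}$ for $k<K$. Given $h_{k-1}$, the entries of $\sqrt m\,z_k$ are i.i.d. and sub-Gaussian, with variance $\|h_{k-1}\|^2$. By induction, w.h.p. $\|h_k\|^2=2^{-k}+o(1)$ and $\|h_k\|_\infty=o(1)$. By the Berry–Esseen theorem, each entry lies in $[-t,t]$ with conditional probability at most $Ct+o(1)$.

Chebyshev's inequality now shows that, for a small constant $t>0$, w.h.p.:

- the set $T$ of hidden $j$ with $|z_j|\le t/\sqrt m$ has size at most $\delta m$;
- $\sum_{j\text{ hidden}}z_j^4\le C/m$;
- the output coordinate of $z$ is $o(1)$.

None of the constants so far depends on $b$.

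**Step 4: vectors with the correct signs.** Let $\tau$ be a probe with support $S$, and put $d=d(\tau)$ and $J=J(d)$. We claim that, if $b$ is a large constant,

$$\|J^\top\zeta\|\ge c_2\|\zeta\|\quad\text{whenever }(2d_j-1)\zeta_j\ge0\text{ for all hidden }j.\tag{5}$$

We have $|S|\le2Km/b\le\delta m$, and Hölder's inequality gives $\|z_S\|\le Cb^{-1/4}$. Moreover,

$$\big(J_{k+1}(d)-J_{k+1}(d^0)\big)x^0=W_{k+1}\big[d_k\odot(J_k(d)x^0-z_k)+(d_k-d^0_k)\odot z_k\big].$$

By induction, $\|Jx^0-z\|\le Cb^{-1/4}$.

Let $\|\zeta\|=1$ and $\epsilon=\|J^\top\zeta\|$. For hidden $j\notin S$ we have $\zeta_jz_j\ge0$. So for large $m$,

$$\epsilon\ge\langle\zeta,Jx^0\rangle\ge\frac t{\sqrt m}\sum_{\text{hidden }j\notin S\cup T}|\zeta_j|-Cb^{-1/4}.$$

From the coordinates in this sum remove the $\lceil\delta m\rceil$ largest, and let $\zeta'$ be the restriction of $\zeta$ to the rest. Each entry of $\zeta'$ is at most the sum divided by $\delta m$ in absolute value. Since $\|\zeta'\|^2\le\|\zeta'\|_\infty\|\zeta'\|_1$,

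$$\|\zeta'\|\le\frac{\epsilon+Cb^{-1/4}}{t\sqrt\delta}.$$

The vector $\zeta-\zeta'$ has at most $3\delta m+2\le4\delta m$ nonzero entries. By (4), $\epsilon\ge c_1(1-\|\zeta'\|)-C\|\zeta'\|$. For large $b$, the last two inequalities force $\epsilon\ge c_2$.

**Step 5: proof of (a).** For hidden $j$ put $\omega_j=|(Jv)_j|+\|v\|/\sqrt m$, so that $\|\omega\|\le C\|v\|$. Let $Y$ be the closed convex set of vectors $y$ with zero output coordinate and $(2d_j-1)y_j\ge\omega_j$ for all hidden $j$.

Suppose that $Y$ misses $\{Jx:\|x\|\le R\}$. Then some unit vector $\zeta$ satisfies $\inf_{y\in Y}\langle\zeta,y\rangle>R\|J^\top\zeta\|$. The infimum is finite, so $\zeta$ has the signs required in (5), and the infimum equals $\sum_j|\zeta_j|\omega_j\le\|\omega\|$. Thus $R<\|\omega\|/c_2$.

Consequently there is $x$ with $Jx\in Y$ and $\|x\|\le\|\omega\|/c_2$. This $x$ has all the properties in (a).

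**Step 6: proof of (b).** Fix $\tau$, let $d=d(\tau)$, and set $d_0=\tau_0=(1,\dots,1)$. Starting from $a_K=a'_K=1$, define

$$a_{k-1}=d_{k-1}\odot W_k^\top a_k,\qquad a'_{k-1}=\tau_{k-1}\odot W_k^\top a'_k .$$

Then $a_0=g_\theta(d)$ and $a'_0=g_\theta(\tau)$. The vector $d_k\odot\tau_k$ is the indicator of the entries of $\tau_k$ equal to $+1$. Let $n_k$ be their number, so that $\langle a_{K-1},a'_{K-1}\rangle=n_{K-1}$.

For $k<K$, condition on $W_{k+1},\dots,W_K$, assuming $\|a_k\|,\|a_k'\|\le C\sqrt m$. Then $\langle a_{k-1},a'_{k-1}\rangle$ is a sum of $n_{k-1}$ independent terms, each with mean $\langle a_k,a'_k\rangle/m$ and sub-exponential norm at most $C$. By Bernstein's inequality, with probability $1-e^{-cm^{1/3}}$,

$$\langle a_0,a'_0\rangle=m\prod_{k=1}^{K-1}\frac{n_k}m+O(m^{2/3}).$$

A random probe has all $n_k\ge m/(3b)$ with probability $1-e^{-cm}$. Markov's inequality, applied to the probability of failure over $\tau$, gives (b). $\square$

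## C Proofs from Section 4

Fix a balanced $\theta$ that satisfies the conclusions of Lemmas 2 and 4 and has $\max_{k<K}\|W_k\|_2\le C$. Write $g=g_\theta$, and let $A_d$ be the derivative of $\theta'\mapsto g_{\theta'}(d)$ at $\theta$. By invariance under rescaling, $A_d$ vanishes on $\mathcal H^\perp$. For $\|d\|_\infty\le2$, the product rule gives

$$\|g(d)\|,\ \|A_d\|_2\le C\sqrt m,\qquad\|\nabla_\theta^2\langle g_\theta(d),v\rangle\|_2\le C\sqrt m\,\|v\|.\tag{6}$$

We use three standard inequalities. In the first two, $\bar Y$ is the average of $N$ i.i.d. symmetric $D\times D$ matrices of spectral norm at most $B$.

- *Matrix Chernoff* (Tropp, 2012). If the matrices are positive semidefinite with mean $I$, then $\bar Y\succeq I/2$ except with probability $De^{-N/(8B)}$.
- *Matrix Hoeffding* (Tropp, 2012). If they have mean zero, then $\|\bar Y\|_2\le r$ except with probability $2De^{-Nr^2/(8B^2)}$.
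- *Hypercontractivity* (de la Peña and Giné, 1999, §3.2). A vector-valued polynomial $Q$ of degree at most $k$ in independent fair signs satisfies $(\mathbb E\|Q\|^q)^{1/q}\le q^{k/2}(\mathbb E\|Q\|^2)^{1/2}$ for $q\ge2$.

### C.1 An exact solution with few probes

**Lemma 5.** *Let $m\ln^{K+1}m\le N\le m^6$. There is a list of $2^{K-1}N$ pairs $(d_i,v_i)$, with each $d_i$ of the form $d(\tau)$, for which $\hat P(\theta')=\operatorname{avg}_i\langle g_{\theta'}(d_i),v_i\rangle$ and $F_i=\langle g(d_i),v_i\rangle$ satisfy:*

*(a) $\nabla\hat P(\theta)=\theta$;*

*(b) $\|v_i\|\le C\sqrt m$ and $cm\le F_i\le Cm$;*

*(c) $\operatorname{avg}_i\|A_{d_i}V\|^2\ge c\rho^2\,\mathbb E_\mu U^2$ for all $V$;*

*(d) $\|\nabla^2\hat P(\theta)-\nabla^2P(\theta)\|_2\le1/m$, if $N=m^6$.*

*Proof.* Draw independent random probes $\tau^1,\dots,\tau^N$. We show that the construction succeeds w.h.p. Put

$$A_s=A_{\tau^s},\qquad\Sigma=\mathbb E\,A_\tau^\top A_\tau,\qquad\hat\Sigma=\frac1N\sum_sA_s^\top A_s .$$

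Expanding in paths as in (3),

$$\langle V,\Sigma V\rangle=b^{1-K}\sum_p\pi_p(\theta)^2U(p)^2=(1+o(1))\,b^{1-K}\rho^2\,\mathbb E_\mu U^2.\tag{7}$$

By Lemma 3, $cI\preceq\Sigma\preceq CI$ on $\mathcal H$. Apply matrix Chernoff on $\mathcal H$ to $\Sigma^{-1/2}A_s^\top A_s\Sigma^{-1/2}$, with $B=Cm$. This gives $\hat\Sigma\succeq\Sigma/2$ w.h.p. All inverses below are taken on $\mathcal H$.

Define

$$R=\theta-\frac1N\sum_sA_s^\top v(\tau^s)\in\mathcal H,\qquad\Delta=\hat\Sigma^{-1}R,\qquad v^s=v(\tau^s)+A_s\Delta .$$

Then $\frac1N\sum_sA_s^\top v^s=\theta$. Our list consists of the pairs $\big(d(\sigma\tau^s),\,2^{K-1}\mathrm{sgn}(\sigma)v^s\big)$, over all $s$ and $\sigma$. By (2), $\hat P(\theta')=\frac1N\sum_s\langle g_{\theta'}(\tau^s),v^s\rangle$, which proves (a). Also by (2), $\|A_sV\|^2\le4^{K-1}\operatorname{avg}_\sigma\|A_{d(\sigma\tau^s)}V\|^2$. Together with (7) and $\hat\Sigma\succeq\Sigma/2$, this proves (c).

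Next we bound the corrections $A_s\Delta$. By (3) and Lemma 3, $\mathbb ER=0$. By (6), $\mathbb E\|R\|^2\le Cm^2/N$. So w.h.p. $\|R\|\le m\sqrt{\ln m/N}$. Leave out the $s$-th probe by setting

$$\hat\Sigma_s=\hat\Sigma-\tfrac1NA_s^\top A_s,\qquad R_s=R+\tfrac1NA_s^\top v(\tau^s),\qquad\Delta_s=\hat\Sigma_s^{-1}R_s,$$

with $\Delta_s=0$ if $\hat\Sigma_s$ is singular. On the events above, $\hat\Sigma_s\succeq cI$ on $\mathcal H$ and $\|\Delta_s\|\le Cm\sqrt{\ln m/N}$ for all $s$.

The vector $\Delta_s$ is independent of $\tau^s$. Given $\Delta_s$ and the blocks of $\tau^s$, the vector $A_s\Delta_s$ is a polynomial of degree $K-1$ in fair signs. Its second moment is at most $b^{K-1}\langle\Delta_s,\Sigma\Delta_s\rangle\le C\|\Delta_s\|^2$. Hypercontractivity with $q=10\ln m$ and a union bound give, w.h.p., $\|A_s\Delta_s\|\le C(\ln m)^{(K-1)/2}\|\Delta_s\|$ for all $s$.

Since $\hat\Sigma(\Delta-\Delta_s)=-\frac1NA_s^\top\big(v(\tau^s)+A_s\Delta_s\big)$, we conclude that

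$$\|A_s\Delta\|\le\|A_s\Delta_s\|+\frac{Cm}N\big(\sqrt m+\|A_s\Delta_s\|\big)\le\frac{Cm(\ln m)^{K/2}}{\sqrt N}=o(\sqrt m).\tag{8}$$

As $\nu_j=1+o(1)$, we also have $\|g(\tau/\nu)-g(\tau)\|=o(\sqrt m)$. Thus $\mathrm{sgn}(\sigma)v^s$ is within $o(\sqrt m)$ of $b^{K-1}g(\sigma\tau^s)$. Each $\sigma\tau^s$ is a random probe, so (6), Lemma 4(b) and a union bound prove (b).

Finally, the Hessians $\nabla_\theta^2\langle g_\theta(\tau^s),v(\tau^s)\rangle$ have mean $\nabla^2P(\theta)$ and norm at most $Cm$. By matrix Hoeffding, their average is w.h.p. within $Cm\sqrt{\ln m/N}$ of the mean. By (6) and (8), the corrections change this average by at most $Cm^{3/2}(\ln m)^{K/2}/\sqrt N$. For $N=m^6$ both errors are $o(1/m)$, which proves (d). $\square$

### C.2 From pairs to examples

Let $\kappa\in\{1/m,1\}$. Consider any list of pairs, with each $d_i$ of the form $d(\tau)$, such that

$$\nabla\hat P(\theta)=\theta,\qquad cm\le F_i\le Cm,\qquad\|v_i\|\le C\sqrt\kappa\,m.\tag{9}$$

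Let $x_i$ be the vector that Lemma 4(a) gives for $(d_i,v_i)$. Let $\beta_0$ be a small constant. For $0<\beta\le\beta_0$, define $\gamma$, $z_i\ge2$ and $t_i$ by

$$\gamma^2=\frac\beta{\lambda m},\qquad\chi(z_i)=\frac{\beta F_i}m,\qquad t_i=\frac{z_i}{\gamma^KF_i}.$$

Then $z_i\asymp\ln(1/\beta)$, and

$$|\ell'(z_i)|\,\gamma^{K-2}t_i=\frac{\chi(z_i)}{\gamma^2F_i}=\lambda.\tag{10}$$

The training set consists of $(t_i(x_i+v_i),+1)$ and $(t_i(x_i-v_i),-1)$, for all $i$. Its inputs have norm at most

$$C\sqrt\kappa\,\ln(1/\beta)\,(\lambda m/\beta)^{K/2}.$$

This bound is continuous in $\beta$ and tends to infinity as $\beta\to0$. So we can choose $\beta\le\beta_0$ to make it equal $1/2$ whenever

$$\lambda\le c\,m^{-1}\kappa^{-1/K},\tag{11}$$

where $c$ depends on $\beta_0$. With this choice, $t_i\asymp1/(\sqrt\kappa\,m)$.

Both examples of pair $i$ lie in $\mathcal C(d_i)$. Hence, for $\theta'$ near $\gamma\theta$,

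$$L_\lambda(\theta')=\operatorname{avg}_{i,\pm}\ell\big(t_i\langle g_{\theta'}(d_i),v_i\pm x_i\rangle\big)+\frac\lambda2\|\theta'\|^2 .$$

At $\gamma\theta$ both margins equal $z_i>0$, so the terms linear in $x_i$ cancel. Using (10) and the fact that $g_{\theta'}$ is homogeneous of degree $K$ in $\theta'$,

$$\nabla L_\lambda(\gamma\theta)=-\lambda\gamma\nabla\hat P(\theta)+\lambda\gamma\theta=0 .$$

Moreover, $L_\lambda(\gamma\theta)\le\max_i\chi(z_i)+\lambda\gamma^2K\rho^2/2\le C\beta_0<0.01$. Thus the training set realizes $\gamma\theta$.

Differentiating once more gives

$$\nabla^2L_\lambda(\gamma\theta)[V,V]=\lambda\|V\|^2-\lambda\nabla^2\hat P(\theta)[V,V]+\operatorname{avg}_i\ell''(z_i)\gamma^{2K-2}t_i^2\big(\langle A_{d_i}V,v_i\rangle^2+\langle A_{d_i}V,x_i\rangle^2\big).$$

By (10), $\ell''(z_i)\gamma^{2K-2}t_i^2\ge\lambda z_i/(2F_i)$. Writing $G(V)=\operatorname{avg}_i\langle A_{d_i}V,v_i\rangle^2$, we obtain

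$$\lambda^{-1}\nabla^2L_\lambda(\gamma\theta)[V,V]\ge\|V\|^2-\nabla^2\hat P(\theta)[V,V]+\frac{c\ln(1/\beta_0)}m\,G(V),\tag{12}$$

with $c$ independent of $\beta_0$.

### C.3 Proof of Theorem 1

For $k<K$ we have $\mathrm{sr}(W_k)\ge c\sqrt m$. If a positive multiple of $\theta$ is stationary, Lemma 1 gives $(c\sqrt m)^{K-1}\le\lambda^{-K/2}$. This proves (a).

For (b), take the list of Lemma 5 with $N=\lceil m\ln^{K+1}m\rceil$. It satisfies (9) with $\kappa=1/m$, and (11) becomes $\lambda\le cm^{-1+1/K}$. The function $f_\theta$ is $C\sqrt m$-Lipschitz, and on the inputs of pair $i$ its absolute value is $t_iF_i\ge c\sqrt m$. This gives the distance bound. $\square$

### C.4 Proof of Theorem 2

Take $\kappa=1/m$ for sign networks and $\kappa=1$ otherwise, so that (11) is the claimed range. Start from the list of Lemma 5 with $N=m^6$. Replace each pair $(d,v)$, with $F=\langle g(d),v\rangle$, by the $2m$ pairs

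$$\big(d,\ v\pm\sqrt\kappa\,m\,\xi_j\big),\qquad\xi_j=e_j-\frac{g(d)_j}F\,v\qquad(j=1,\dots,m),$$

where $e_j$ is the $j$-th basis vector. Here $\|\xi_j\|\le C$ and $\langle g(d),\xi_j\rangle=0$. So $\hat P$ and the values $F$ are unchanged, and (9) holds. Section C.2 now gives $Cm^7$ examples that realize $\gamma\theta$. It remains to show that the right side of (12) is positive.

Put $y=A_dV$. The average of $\langle y,\cdot\rangle^2$ over the $2m$ new vectors is $\langle y,v\rangle^2+\kappa m\sum_j\langle y,\xi_j\rangle^2$. On the other hand,

$$\|y\|^2\le2\sum_j\langle y,\xi_j\rangle^2+\frac{2\|g(d)\|^2}{F^2}\langle y,v\rangle^2,\qquad\frac{\|g(d)\|^2}{F^2}\le\frac Cm .$$

Since $\kappa\le1$, that average is at least $c\kappa m\|y\|^2$. By Lemma 5(c), $G(V)\ge c\kappa m\rho^2\,\mathbb E_\mu U^2$. Jensen's inequality and $\nabla\hat P(\theta)=\theta$ also give

$$G(V)\ge\langle\theta,V\rangle^2\ge cm\rho^2(\mathbb E_\mu U)^2 .$$

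These constants do not depend on $\beta_0$. We can therefore fix $\beta_0$ so small that the last term of (12) is at least $\kappa\rho^2\,\mathbb E_\mu U^2+\rho^2(\mathbb E_\mu U)^2$. By Lemmas 3 and 5(d),

$$\lambda^{-1}\nabla^2L_\lambda(\gamma\theta)[V,V]\ge\Big(2-\frac1m\Big)\|V\|^2-(1-\kappa)\rho^2\,\mathbb E_\mu U^2+\rho^2(\mathbb E_\mu U)^2.\tag{13}$$

If $\kappa=1$, this is at least $\|V\|^2$.

For a sign network $\mu$ is uniform, so $u_k$ and $u_l$ are independent when $|k-l|\ge2$. Splitting $U$ into its odd and even terms gives $\operatorname{Var}U\le2\sum_k\operatorname{Var}u_k$. Hence

$$\rho^2\,\mathbb E_\mu U^2\le2\|V\|^2+\rho^2(\mathbb E_\mu U)^2 .$$

With $\kappa=1/m$, the right side of (13) is therefore at least $\|V\|^2/m$. $\square$

### C.5 Proofs of the corollaries

*Proof of Corollary 1.* Let $\theta'$ be balanced and close to $\theta$. No weight is zero, so the rescaling directions are linearly independent and $\mathcal H(\theta')$ varies continuously.

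For the list of Section C.4, consider the linear map $(v_i)\mapsto\operatorname{avg}_iA_{d_i}(\theta')^\top v_i$. It takes values in $\mathcal H(\theta')$. At $\theta$ it is onto, by Lemmas 3 and 5(c), so it is onto for nearby $\theta'$. Since $\theta'\in\mathcal H(\theta')$, we can perturb the $v_i$ continuously so that $\nabla\hat P(\theta')=\theta'$.

Project each $x_i$ onto $g_{\theta'}(d_i)^\perp$, keep $\beta$, and recompute $F_i$, $z_i$ and $t_i$. The inputs stay in their open regions and in the unit ball. As in Section C.2, $\nabla L_\lambda(\gamma\theta')=0$. The remaining requirements are strict inequalities, and they persist by continuity. $\square$

*Proof of Corollary 2.* Use the list of Section C.3, and let $M$ be its length. Take $t_i=1/(\gamma^KF_i)$, with $\gamma$ large enough that all inputs lie in the unit ball. At $\gamma\theta$ every margin equals one. The gradients of the two margins of pair $i$ sum to $2\gamma^{K-1}t_iA_{d_i}^\top v_i$. By Lemma 5(a), $\gamma\theta$ is the combination of all the margin gradients with the positive coefficients $\gamma^{2-K}/(2Mt_i)$. These are the KKT conditions. $\square$
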